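# Comparing Can Be Exponentially Stronger Than Averaging: The Power of Learning with Dissimilarity Functions

Claude

*Autonomous unpublished manuscript*

**Two theories explain when pairwise data yield a large-margin classifier. That of Balcan and Blum averages similarities to sampled examples. That of Wang, Sugiyama, Yang, Hatano, and Feng compares dissimilarities to sampled pairs. We determine their relative power when one function must serve a family of problems on a finite domain and may read an independent random seed attached to each example. Every good similarity function can then be turned into a good dissimilarity function at constant cost. The converse fails by a factor exponential in the bit length of the instances. Up to polynomial factors, a family has a good dissimilarity function exactly when it has a large margin over products of two similarities. In hinge loss, the gap already appears for discs on the $N\times N$ grid. At any fixed positive loss, one dissimilarity function has margin $1/\mathrm{polylog}\,N$ for every disc and every distribution, whereas a similarity function with loss $1/2$ can guarantee only margin $O(N^{-1/24})$. We also locate a limit: for halfspaces of the three-dimensional grid, no dissimilarity function guarantees small hinge loss with polylogarithmic parameters.**

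## 1 Introduction

Shapes, strings, and melodies often come with a natural way of comparing two objects and no natural list of features. A learner in this situation draws some examples, called landmarks, and describes a new object by its relation to them. Two theories give conditions under which this description leads to an accurate classifier.

The first is based on averaging. Balcan and Blum (2006) call a bounded similarity function good if most objects have a larger weighted average similarity to their own class than to the other. This condition covers large-margin kernels, with some loss in the parameters (Srebro, 2007; Balcan, Blum, & Srebro, 2008b).

The second is based on comparing. Wang, Sugiyama, Yang, Hatano, and Feng (2009) call a dissimilarity function $(\epsilon,\gamma,B)$-good if, after a bounded reweighting, most objects are likely to be closer to a random landmark of their own class than to one of the other. This condition leads to their DBoost algorithm. Boosting from comparisons has since been studied by Perrot and von Luxburg (2019).

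Wang et al. examined the two conditions for the same function on the same problem and stated that neither implies the other. Kar and Jain (2011) placed both in a common framework. A designer, however, is free to change the function. Are there tasks that one theory can handle and the other cannot, whichever function is used?

For a single noise-free problem the question is empty, since the function can encode the labels. It acquires content when one function must serve a family of problems. For kernels this is the study of margin complexity (Ben-David, Eiron, & Simon, 2002; Kamath, Montasser, & Srebro, 2020). In that setting, Balcan, Blum, and Srebro (2008a) separated similarity functions from kernels in hinge loss, given many unlabeled landmarks. Hatami, Hosseini, and Lovett (2022) and Ahmed, Cheung, Hatami, and Sareen (2024) showed that even halfplanes have no large-margin kernel. Their bounds concern a fixed feature map and do not apply to features that are built from sampled landmarks and so change with the distribution.

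This letter answers the question for the two landmark theories. We work on a finite domain $X$ and allow functions of either kind to read a random seed attached to each example. The results are these:

1. Comparing is at least as strong as averaging (theorem 1).
2. It can be exponentially stronger. One metric, which uses no seeds, is $(0,1/3,9)$-good for a family on which no similarity function with error $1/10$ guarantees margin above $O(|X|^{-1/10})$ (theorem 2).
3. Up to polynomial factors, the existence of a good dissimilarity function is equivalent to a large margin over products of two similarities (theorem 3).
4. In hinge loss, the exponential gap holds for discs in the plane under arbitrary distributions (theorems 4 and 5).
5. In hinge loss, halfspaces in three dimensions are exponentially out of reach of every dissimilarity function (theorem 6).

Section 2 contains the general theory. Discs are treated in section 3 and halfspaces in section 4. Section 5 discusses the scope of the results, and section 6 concludes.

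## 2 Theory

We first put the two theories in a common form. We then prove the inclusion, show that it is strict, and characterize the larger class.

**2.1 Notations.** Let $X$ be a finite set with $|X|\ge2$. A *problem* $P$ is a distribution on $X\times\{-1,1\}$ under which both labels occur. Each instance also carries a *seed*, uniform on $[0,1]$ and independent of everything else. Thus the instance space is $X\times[0,1]$, and all functions on it are assumed measurable. A seed can be split into independent parts, so a construction may always use *fresh* random variables that earlier functions do not read.

The class-conditional distributions of seeded instances are $P_+$ and $P_-$. A test example is written $(x,y)$, a positive landmark $a$, and a negative landmark $b$. These are independent, with $a\sim P_+$ and $b\sim P_-$ unless a tilde indicates reweighting. A *similarity function* $s(x,x')$ takes values in $[-1,1]$, and a *dissimilarity function* $d(x,x')$ takes values in $[0,\infty)$. Neither has to be symmetric.

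We write $I$ for the indicator function and $[N]=\{1,\dots,N\}$. We set $\operatorname{sgn}t=1$ for $t>0$ and $-1$ otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**2.2 Notions of Goodness.** Each theory assigns to an example a margin $M(x,y)\in[-1,1]$. Let $0<\gamma\le1$.

**Definition 1.** *A margin function $M$ is $(\epsilon,\gamma)$-good if $P(M<\gamma)\le\epsilon$. It is $(\epsilon,\gamma)$-good in hinge loss if $E(1-M/\gamma)_+\le\epsilon$.*

Both conventions are standard (Balcan et al., 2008b). The second is the one under which the weights can be found by convex optimization. Each of the next two definitions has a version for each convention.

**Definition 2** (Wang et al., 2009). *A dissimilarity function $d$ is generalized $(\epsilon,\gamma,B)$-good for $P$ if there are distributions $\tilde p_\pm$ with densities at most $\sqrt B$ relative to $P_\pm$, and a threshold function $v(a,b)$, such that*

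$$M(x,y)=2\tilde P\big(y\,[d(x,b)-d(x,a)+v(a,b)]>0\big)-1 \tag{2.1}$$

*is $(\epsilon,\gamma)$-good. Here $a\sim\tilde p_+$ and $b\sim\tilde p_-$. If $v=0$, then $d$ is $(\epsilon,\gamma,B)$-good.*

The margin in equation 2.1 is at most $y\tilde E\operatorname{sgn}[d(x,b)-d(x,a)+v(a,b)]$, with equality when ties have probability zero. Wang et al. also call $d$ *pseudo-$\gamma$-good* if $EM\ge\gamma$ with $\tilde p_\pm=P_\pm$ and $v=0$.

**Definition 3.** *A similarity function $s$ is linearly $(\epsilon,\gamma)$-good for $P$ if there are weights $|w_\pm|\le1$ such that*

$$M(x,y)=\frac y2\,E[w_+(a)s(x,a)+w_-(b)s(x,b)] \tag{2.2}$$

*is $(\epsilon,\gamma)$-good. It is bilinearly $(\epsilon,\gamma)$-good if the same holds, for some $|W|\le1$, with*

$$M(x,y)=y\,E[W(a,b)\,s(x,a)\,s(x,b)]. \tag{2.3}$$

An $(\epsilon,\gamma)$-good function of Balcan and Blum (2006) is linearly $(\epsilon,\gamma/2)$-good. An $(\epsilon,\gamma,\tau)$-good function of Balcan et al. (2008a) is linearly $(\epsilon,\gamma\tau/2)$-good. Lower bounds for linear goodness therefore apply to both.

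We use two elementary facts. First,

$$EM\ge(1-\epsilon)\gamma\ \text{ in hinge loss},\qquad EM\ge\gamma-2\epsilon\ \text{ otherwise}. \tag{2.4}$$

Second, suppose that for some $\lambda>0$ we have, pointwise,

$$M'\ge\lambda(M-\gamma/2). \tag{2.5}$$

Put $\gamma'=\lambda\gamma/2$. Then $(1-M'/\gamma')_+\le2(1-M/\gamma)_+$. So if $M$ is $(\epsilon,\gamma)$-good, then $M'$ is $(\epsilon,\gamma')$-good. In hinge loss the same holds with $2\epsilon$ in the conclusion.

**2.3 Comparing Contains Averaging.** In the following theorem, and in theorem 3, the new function does not depend on the problem. The conversion therefore applies to a whole family at once.

**Theorem 1.** *For every similarity function $s$ there is a dissimilarity function $d$ that is $(\epsilon,\gamma,4)$-good for every problem for which $s$ is linearly $(\epsilon,\gamma)$-good. The same holds in hinge loss.*

**Proof.** Give each landmark a fresh uniform sign $\sigma$ and fresh uniform numbers $\tau\in[-1,1]$ and $\zeta\in[0,1)$. Put

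$$d(x,a)=I[\sigma_as(x,a)<\tau_a]+\zeta_a .$$

Let $\tilde p_+$ have density $1+\sigma_aw_+(a)$, and let $\tilde p_-$ have density $1-\sigma_bw_-(b)$. Both are at most 2. The indicator has mean $(1-E[w_+(a)s(x,a)])/2$ for $a$ and mean $(1+E[w_-(b)s(x,b)])/2$ for $b$. The numbers $\zeta$ break ties evenly. Hence $\tilde E\operatorname{sgn}[d(x,b)-d(x,a)]$ is the second mean minus the first, and margins 2.1 and 2.2 coincide. ∎

**2.4 The Inclusion Is Strict.** The next example rests on nontransitive dice. They let a random comparison compute the product of two signs.

**Theorem 2.** *There are arbitrarily large sets $X$, each with a family of problems, for which the following hold:*

1. *One metric on $X$, which reads no seeds, is $(0,1/3,9)$-good for every problem in the family.*
2. *If a similarity function is linearly $(1/10,\gamma)$-good for every problem in the family, then $\gamma\le C|X|^{-1/10}$.*

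**Proof.** Fix an integer $k\ge1$, and put $m=5000(k+1)$ and $r=m^2$. The set $X$ consists of groups $\mathcal A_1,\dots,\mathcal A_r,\mathcal B_1,\dots,\mathcal B_r$ of six points each, together with a set $T$. Each $x\in T$ carries vectors $u(x),v(x)\in\{-1,1\}^r$, to be chosen later. For $i,j\in[r]$, problem $P_{ij}$ spreads mass uniformly within each of three parts:

- mass $1/4$ on $\mathcal A_i$, with label $1$;
- mass $1/4$ on $\mathcal B_j$, with label $-1$;
- mass $1/2$ on $T$, with label $u_i(x)v_j(x)$.

*The metric.* Efron's dice (Gardner, 1970) are

$$D_1=(4,4,4,4,0,0),\quad D_2=(3,3,3,3,3,3),$$
$$D_3=(6,6,2,2,2,2),\quad D_4=(5,5,5,1,1,1).$$

Each beats the next, cyclically, with probability $2/3$. Given $x\in T$, write on the points of $\mathcal A_i$ the faces of $D_1$ if $u_i(x)=1$ and those of $D_3$ otherwise. Write on $\mathcal B_j$ the faces of $D_2$ if $v_j(x)=1$ and those of $D_4$ otherwise. The distance between $x$ and such a point is 16 minus its face. An $\mathcal A$-point and a $\mathcal B$-point are at distance 16, and all remaining pairs of distinct points are at distance 10.

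All nonzero distances lie in $[10,16]$, so this is a metric. In $P_{ij}$, take $\tilde p_+$ uniform on $\mathcal A_i$ and $\tilde p_-$ uniform on $\mathcal B_j$. The densities are at most 3. The margin is $1/3$ on $T$ and 1 on the two groups. This proves part 1.

*A good similarity function gives short messages.* Suppose that $s$ is linearly $(1/10,\gamma)$-good for all $P_{ij}$, with $\gamma^2\ge28/k$. Both classes have mass at least $1/4$. Margin 2.2 can therefore be written as $y$ times a sum of three averages $E[w(z)s(x,z)]$, with $|w|\le1$ and with $z$ uniform on $\mathcal A_i$, on $\mathcal B_j$, and on $T$.

Draw $k$ seeded landmarks from every group and from $T$, once for all problems. Draw a seed for each test point. Round each weight and each similarity to an independent random sign with the same mean. By Hoeffding's inequality, a margin of at least $\gamma$ gives a sum of $3k$ terms with the correct sign, except with probability $e^{-k\gamma^2/6}<0.01$. In each problem, at most $1/5$ of the mass on $T$ has smaller margin.

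Hence there are vectors $w_{ij}\in\{-1,1\}^{3k}$, and for each $x\in T$ messages $S_0,S_i,S'_j\in\{-1,1\}^k$, such that

$$u_iv_j\,\langle w_{ij},(S_i,S'_j,S_0)\rangle>0 \tag{2.6}$$

for at least a $0.79$ fraction of the triples $(x,i,j)$.

*Short messages fail on random signs.* Fix $w=(w_{ij})$. Let $\operatorname{val}_w(u,v)$ be the largest fraction of pairs $(i,j)$ for which some one choice of messages satisfies inequality 2.6. We claim that $E\operatorname{val}_w\le0.77$ for uniform $(u,v)$. We use the conditioning method of Barak, Raghavendra, and Steurer (2011) and Raghavendra and Tan (2012). Write $\mathcal I$ for mutual information in bits.

Let the messages be optimal functions of $(u,v)$. Put $Z_i=(u_i,S_i)$ and $Z'_j=(v_j,S'_j)$. For any indices $i_1,\dots,i_m$, the chain rule gives

$$\sum_{l=1}^m\mathcal I(Z'_j;Z_{i_l}\mid S_0,Z_{i_1},\dots,Z_{i_{l-1}})\le k+1 .$$

Average over independent uniform indices. We obtain a variable $G=(S_0,Z_{i_1},\dots,Z_{i_{l-1}})$, with $l$ and the indices fixed, such that $E_{i,j}\mathcal I(Z_i;Z'_j\mid G)\le(k+1)/m$. The entropy of $G$ is at most $m(k+1)$. Since the $2r$ signs are independent, this also bounds $\sum_i\mathcal I(u_i;G)+\sum_j\mathcal I(v_j;G)$. Therefore

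$$E_{i,j}\big[\mathcal I(Z_i;Z'_j\mid G)+\mathcal I(u_i;G)+\mathcal I(v_j;G)\big]\le2/5000 .$$

The bracket is the relative entropy of the law of $(G,Z_i,Z'_j)$ with respect to the following law. Draw $G$, and draw $u_i,v_j$ as independent uniform signs. Then, independently, draw $S_i$ given $(G,u_i)$ and $S'_j$ given $(G,v_j)$.

Under this second law, we may draw in advance a message for each value of $u_i$ and for each value of $v_j$. The inner product in inequality 2.6 then has the form $f(u_i)+g(v_j)$. The four numbers $u_iv_j(f(u_i)+g(v_j))$ sum to zero, so the inequality holds with probability at most $3/4$. By the inequalities of Pinsker and Jensen, the two laws differ by at most $0.02$ in total variation on average. The claim follows.

*The choice of $T$.* There are $2^{3kr^2}$ choices of $w$. Let $T$ have $Ckr^2$ points with independent uniform $(u,v)$. By Hoeffding's inequality and a union bound, some outcome makes the average of $\operatorname{val}_w$ over $T$ at most $0.78$ for every $w$. For this $T$ we must have $\gamma^2<28/k$. Since $|X|=O(k^5)$, part 2 follows. ∎

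**2.5 A Necessary and Sufficient Condition.** The dice supply one multiplication. We now show that this accounts for all the power of comparisons, up to polynomial factors.

**Theorem 3.**

1. *For every $s$ and $\gamma$ there are $d$ and $\gamma'\ge\gamma^4/1200$ such that $d$ is $(\epsilon,\gamma',4)$-good for every problem for which $s$ is bilinearly $(\epsilon,\gamma)$-good.*
2. *Let $d$ take integer values in $[0,2^L)$, where $L\ge1$ is an integer. For every $\gamma$ and $B$ there are $s$ and $\gamma'\ge c\gamma^3/(BL^4)$ such that $s$ is bilinearly $(\epsilon,\gamma')$-good for every problem for which $d$ is generalized $(\epsilon,\gamma,B)$-good.*
3. *For $(\epsilon,\gamma,B)$-goodness without thresholds, part 2 holds for arbitrary real-valued $d$, with $L=O(\log(B|X|/\gamma))$.*

*In hinge loss the conclusions hold with $2\epsilon$ in parts 1 and 2 and with $4\epsilon$ in part 3.*

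Thus a family has a good dissimilarity function with $B$ and $1/\gamma$ polynomial in $\log|X|$ if and only if it has a bilinearly good similarity function with $1/\gamma$ polynomial in $\log|X|$.

**Proof.** *Part 1.* We decompose $W$ as in Frieze and Kannan (1999). Start with $R=W$. While there are $|f|,|g|\le1$ with $E[R(a,b)f(a)g(b)]>\gamma/2$, subtract $(\gamma/2)f(a)g(b)$ from $R$. Each step lowers $ER^2$ by at least $\gamma^2/4$. After padding with zeros, we have $k=\lceil4/\gamma^2\rceil$ pairs $(f_j,g_j)$. Put

$$\phi_j(x)=E[f_j(a)s(x,a)],\qquad\psi_j(x)=E[g_j(b)s(x,b)].$$

The remainder contributes at most $\gamma/2$ to margin 2.3, so

$$\frac\gamma2\,y\sum_{j=1}^k\phi_j(x)\psi_j(x)\ge M(x,y)-\frac\gamma2 . \tag{2.7}$$

For vectors indexed by $[4]$, let $[p,q]=\sum_{i<l}(p_iq_l-p_lq_i)$. Put

$$\pi=\tfrac14(1,1,1,1),\qquad\mu=\tfrac14(1,-1,-1,1),\qquad\nu=\tfrac1{12}(-1,3,-3,1).$$

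Direct calculation gives $[\pi,\pi]=[\mu,\pi]=[\pi,\nu]=0$ and $[\mu,\nu]=1/12$. For $|t|\le1$, both $\pi+t\mu$ and $\pi+t\nu$ are probability vectors.

Give each landmark fresh uniform variables: a block $j\in[k]$, a role $\rho\in\{\mu,\nu\}$, a sign $\sigma$, and two numbers $\tau,\zeta\in[0,1)$. Use $\tau$ to generate $i(x,a)\in[4]$ with law $\pi+\sigma s(x,a)\rho$. Define

$$d(x,a)=4j_a+i(x,a)+\zeta_a .$$

Let $\tilde p_+$ have density $1+\sigma f_j(a)I[\rho=\mu]$, and let $\tilde p_-$ have density $1+\sigma g_j(b)I[\rho=\nu]$.

The block remains uniform. Given block $j$, the law of $i(x,a)$ is $\pi+\phi_j(x)\mu/2$, and that of $i(x,b)$ is $\pi+\psi_j(x)\nu/2$. Comparisons between different blocks cancel by symmetry, and $\zeta$ breaks ties evenly. The new margin is therefore

$$M'=\frac y{48k^2}\sum_{j=1}^k\phi_j(x)\psi_j(x).$$

Inequalities 2.7 and 2.5 give the result with $\gamma'=1/(48k^2)$.

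*Part 2.* Let $R=2^{L+2}$. Let $S$ be the function on the integers modulo $R$ that equals 1 on $[0,R/2)$ and $-1$ on $[-R/2,0)$. For each pair of landmarks there is an integer $v'(a,b)\in[-2^L,2^L]$ such that, for all $x$,

$$\operatorname{sgn}[d(x,b)-d(x,a)+v]=S\big(d(x,b)-d(x,a)+v'\big).$$

The Fourier coefficients satisfy $\hat S(0)=0$ and $|\hat S(l)|\le1/|l|$ for $0<|l|\le R/2$. Their absolute values thus have sum $A=O(L)$.

Following Bruck and Smolensky (1992), sample frequencies with probabilities $|\hat S(l)|/A$. Hoeffding's inequality and a union bound over $R$ arguments give $K=O(L^3/\gamma^2)$ frequencies $\xi_j$ and phases $\theta_j$ with

$$\Big|S(t)-\frac AK\sum_{j=1}^K\cos(\xi_jt+\theta_j)\Big|\le\frac\gamma2\qquad\text{for all integers }t .$$

Let a fresh part of the seed of $a$ choose $s(x,a)$ uniformly among the $2K$ functions $\cos(\xi_jd(x,a))$ and $\sin(\xi_jd(x,a))$. At $t=d(x,b)-d(x,a)+v'$, the $j$th cosine above is a sum of four products of such functions. The four coefficients lie in $[-1,1]$ and do not depend on $x$.

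If the two landmarks choose the same $j$, let $W(a,b)$ be the corresponding coefficient, multiplied by the densities of $\tilde p_+$ and $\tilde p_-$ and divided by $B$. Otherwise let $W(a,b)=0$. Then $|W|\le1$, and inequality 2.5 holds with $\lambda=1/(4BKA)$.

*Part 3.* Let $\nu$ now be the uniform distribution on seeded instances, and let $F_x$ be the distribution function of $d(x,\cdot)$ under $\nu$. Put $J=\lceil4B|X|^2/\gamma\rceil$ and

$$d'(x,a)=\lceil JF_x(d(x,a))\rceil .$$

This rounding never reverses a comparison. For each $t$, the set of values $t'>t$ with $F_x(t')\le F_x(t)+1/J$ has probability at most $1/J$. So under $\nu\times\nu$, a correct strict comparison becomes a tie with probability at most $1/J$. The density of $\tilde p_+\times\tilde p_-$ relative to $\nu\times\nu$ is at most $B|X|^2$. Hence the margin falls by at most $\gamma/2$. Apply inequality 2.5 with $\lambda=1$, and then apply part 2 to $d'$. ∎

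## 3 Learning Discs in the Plane

The family in theorem 2 was designed for the purpose. We now show the gap for a classical concept class under arbitrary distributions. A *disc problem* is a problem on a finite subset of the plane whose positive examples lie in some disc and whose negative examples lie outside it.

**3.1 A Good Dissimilarity Function.** By the inscribed angle theorem, all points of a circular arc from $a$ to $b$ see the segment $ab$ at the same angle. This angle is a difference of two compass bearings, and a difference is exactly what a base classifier of DBoost examines.

Identify the plane with $\mathbb C$. Let $\beta(x,a)=\arg(a-x)\in[0,2\pi)$ when the two positions differ, and let $\beta(x,a)=4\pi$ when they coincide. Let the seed of $a$ supply a uniform $\sigma_a\in\{-1,0,1\}$. The *bearing dissimilarity* is

$$d(x,a)=4\pi+\sigma_a\beta(x,a).$$

**Theorem 4.** *Let $0<\epsilon<1$. The following hold under both conventions of definition 1:*

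1. *The bearing dissimilarity is generalized $(\epsilon,1/81,36/\epsilon^2)$-good for every disc problem.*
2. *For $N\ge2$ there is a dissimilarity function on $[N]^2$ that is $(\epsilon,\gamma,4)$-good for every disc problem on $[N]^2$, with $\gamma\ge c\epsilon^8/\log^{16}N$.*

**Proof.** We construct a rule that beats chance under every reweighting, find one reweighting under which it is right on almost all examples, and express it through bearings.

*Step 1: The rule.* Let $S_+$ and $S_-$ be the supports of the two classes in the plane, and let $S$ be their union. Let $\mathcal F$ be the real span of $|x|^2$, $\operatorname{Re}x$, $\operatorname{Im}x$, and 1. Choose $F\in\mathcal F$ positive on $S_+$ and negative on $S_-$. Choose a real linear function $u$ that is injective on $S$.

We may perturb $F$ so that no three of the points $(u(x),F(x))$, $x\in S$, are collinear. Indeed, each collinearity is a linear condition on $F$. The condition is nontrivial because some circle passes through two of the three points and misses the third.

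For $a\in S_+$ and $b\in S_-$, let $\ell_{ab}$ be the affine function of $u$ that agrees with $F$ at $a$ and $b$. Define three sign-valued functions of $x\in S$:

- $h=\operatorname{sgn}[F(x)-\ell_{ab}(u(x))]$ for $x\ne a,b$, with $h=1$ at $a$ and $h=-1$ at $b$.
- $k_1=1$ exactly when $u(x)$ and $u(a)$ lie strictly on the same side of $u(b)$.
- $k_2=-1$ exactly when $u(x)$ and $u(b)$ lie strictly on the same side of $u(a)$.

In the order given by $u$, the sum $k_1+k_2$ is 2 at or beyond $a$, is 0 between the landmarks, and is $-2$ at or beyond $b$. Put $H(a,b,x)=3h+k_1+k_2$. We claim that for all $a,a'\in S_+$ and $b,b'\in S_-$,

$$H(a,b,a')+H(a',b,a)\ge2,\qquad H(a,b,b')+H(a,b',b)\le-2 . \tag{3.1}$$

Consider the first inequality. If $a=a'$, the sum is 10. If $b$ lies between $a$ and $a'$, then both $\ell_{ab}$ and $\ell_{a'b}$ are negative beyond $b$. Both values of $h$ are then 1, and the sum is $6-4=2$.

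In the remaining case, $a$ and $a'$ lie on the same side of $b$. On that side, one of the two lines through $(u(b),F(b))$ lies strictly above the other, so the two values of $h$ cancel. The other terms contribute $0+2$. The second inequality follows by exchanging the classes and negating $F$.

*Step 2: A fixed point.* For distributions $p$ on $S_+$ and $q$ on $S_-$, put $\Phi_{pq}(x)=E_{a\sim p,b\sim q}H(a,b,x)$. By inequalities 3.1,

$$E_{x\sim p}\Phi_{pq}(x)\ge1,\qquad E_{x\sim q}\Phi_{pq}(x)\le-1 .$$

Let $\epsilon_0=\epsilon/6$. Let $K_\pm$ be the polytopes of distributions on $S_\pm$ with density at most $1/\epsilon_0$ relative to $P_\pm$. The correspondence

$$(p,q)\mapsto\Big(\arg\min_{p'\in K_+}E_{p'}\Phi_{pq}\Big)\times\Big(\arg\max_{q'\in K_-}E_{q'}\Phi_{pq}\Big)$$

has a closed graph and nonempty convex values. By the theorem of Kakutani (1941), it has a fixed point $(p,q)$. Write $\Phi=\Phi_{pq}$.

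Then $E_{p'}\Phi\ge1$ for every $p'\in K_+$. This forces $P_+(\Phi<1)<\epsilon_0$, since otherwise we could take $p'$ to be $P_+$ conditioned on that event. Likewise $P_-(\Phi>-1)<\epsilon_0$. As $|\Phi|\le5$, we obtain

$$P(y\Phi<1)\le\epsilon,\qquad E(1-y\Phi)_+\le6\epsilon_0=\epsilon . \tag{3.2}$$

*Step 3: Expressing the rule through bearings.* Fix $a$ and $b$. The functions in $\mathcal F$ that vanish at both points form a two-dimensional space. It is spanned by the real and imaginary parts of $(b-x)\overline{(a-x)}$. This product has argument $t=\beta(x,b)-\beta(x,a)$, which lies in $(-2\pi,2\pi)$ for $x\ne a,b$. Hence $h=\operatorname{sgn}\sin(t+\varphi)$ on $S\setminus\{a,b\}$ for some $\varphi$, and the sine does not vanish there. Also $t<-2\pi$ at $x=a$, and $t>2\pi$ at $x=b$.

So $h$ is a step function of $t$ with at most six jumps. It runs from 1 to $-1$, so the number of jumps is odd. It is therefore a sum of at most three terms $\operatorname{sgn}(t_i-t)$ and at most two terms $\operatorname{sgn}(t-t_i)$.

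Similarly, $k_1$ is a step function of $\beta(x,b)$ with at most three jumps, and $k_2$ is such a function of $\beta(x,a)$. Each is a sum of at most three signs, where a constant is represented by a distant threshold. Altogether, $H(a,b,\cdot)$ is a sum of terms

$$\operatorname{sgn}[\sigma'\beta(x,b)-\sigma\beta(x,a)+v],$$

with at most nine terms for each of the nine pairs $(\sigma,\sigma')$. No point of $S$ gives a tie.

Let $\tilde p_+$ and $\tilde p_-$ be $p$ and $q$ with uniform seeds. Let the seed of $a$ also supply a uniform index $i\in[9]$ and a fair coin. Define $v(a,b)$ as the threshold of the $i$th term for the pair $(\sigma_a,\sigma_b)$. If there is no such term, let $v(a,b)=\pm9\pi$ according to the coin. Margin 2.1 is then $y\Phi(x)/81$, and inequalities 3.2 prove part 1.

*Step 4: Removing the thresholds.* On $[N]^2$, each value of $\sigma'\beta(x,b)-\sigma\beta(x,a)$ is an argument of a nonzero Gaussian integer of modulus at most $2N^2$. The difference of two such values is an argument of one of modulus at most $4N^4$. Distinct values therefore differ by at least $1/(4N^4)$.

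Move each threshold to distance at least $1/(8N^4)$ from all these values, without changing any sign on $S$. The function $\lfloor16N^4d\rfloor$, with the thresholds multiplied by $16N^4$, then gives the same classifiers on $S$. It has $L=O(\log N)$ bits. Use part 1 with $\epsilon/4$, and apply parts 2 and 1 of theorem 3 in turn. ∎

**3.2 Similarity Functions Have Small Margin.** We now choose disc problems in which three random points say almost nothing about their labels. The device of placing the data near the boundary and shifting one class onto the other comes from Hatami et al. (2022).

**Theorem 5.** *For every similarity function on $[N]^2$ there is a disc problem on which margin 2.2 satisfies $EM\le CN^{-1/24}$ for every choice of weights. Consequently, if one similarity function is linearly $(1/2,\gamma)$-good in hinge loss for all disc problems on $[N]^2$, or linearly $(\gamma/4,\gamma)$-good for all of them, then $\gamma\le CN^{-1/24}$.*

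*Moreover, if one dissimilarity function is pseudo-$\gamma$-good for all of them, then $\gamma\le CN^{-1/12}$.*

**Proof.** Let $m=\lfloor(N/5)^{1/12}\rfloor$. We may assume $m\ge3$. Draw a polynomial $\pi(u)=c_2u^2+c_1u+c_0$ with independent coefficients uniform on $[m^6]$. Given $\pi$, draw an example by choosing $y\in\{-1,1\}$, $u\in[m]$, and $e\in[m^3]$ independently and uniformly. Its position is

$$(U,V)=(\Lambda u,\ \pi(u)+ye),\qquad\Lambda=5m^{11}.$$

After a vertical translation by $m^3$, these points lie in $[N]^2$. At such a point,

$$c_2(U^2+V^2)/\Lambda^2+c_1U/\Lambda+c_0-V=-ye+c_2V^2/\Lambda^2 .$$

Since $|V|\le4m^8$, the last term lies in $[0,1)$. The left side is thus negative exactly for the positive examples, so this is a disc problem.

Draw $\pi$, and then draw three independent points with prescribed labels. We claim that changing the first label changes their joint law by at most $10/m$ in total variation.

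The values $u_1,u_2,u_3$ are distinct except with probability $3/m$. Fix distinct values. There is an integer $j$ with $|j|\le m^3+1$ such that $q(u)=j(u-u_2)(u-u_3)$ satisfies

$$|q(u_1)-(m^3+1)|\le m^2 .$$

The coefficients of $q$ are integers of size at most $2m^5$. Replacing $\pi$ by $\pi+q$ therefore changes its law by at most $6/m$. This replacement leaves the second and third points unchanged. It turns the negative offset $-e_1$ into $q(u_1)-e_1$, whose law is within $1/m$ of that of $e_1$. The claim follows, and independent seeds do not affect it.

For a function $g$, write $\Delta(g)=E[yg(x)]$, which depends on $\pi$. Let $z$ be a landmark from either class. Expanding the square with two independent test examples gives

$$E_{\pi,z}\,\Delta(s(\cdot,z))^2=\frac14\sum_{y_1,y_2}y_1y_2\,E[s(x_1,z)s(x_2,z)\mid y_1,y_2]\le\frac{10}m .$$

For every problem and all weights, $EM\le\frac12E|\Delta(s(\cdot,a))|+\frac12E|\Delta(s(\cdot,b))|$. The right side has mean at most $\sqrt{10/m}$ over $\pi$, so it is at most this for some $\pi$. The consequences follow from inequalities 2.4.

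Finally, the claim bounds the mean over $\pi$ of $E[y\operatorname{sgn}(d(x,b)-d(x,a))]$ by $10/m$. This proves the statement on pseudo-goodness. ∎

The last statement shows that the reweighting in definition 2 is essential. For discs in hinge loss, allowing the density ratio to be 2 in place of 1 raises the attainable margin from $N^{-\Omega(1)}$ to $1/\mathrm{polylog}\,N$.

## 4 Halfspaces in Three Dimensions

Discs are the halfspaces of $\mathbb R^3$ restricted to a paraboloid. One might therefore hope to extend theorem 4 to all such halfspaces. Two landmarks are in principle enough. If no three data points are collinear, steps 1 and 2 of its proof apply unchanged to the affine functions on $\mathbb R^3$. What fails is the last requirement, that the rule be assembled from one function of $(x,a)$ and one of $(x,b)$.

**Theorem 6.** *For every similarity function on $[N]^3$ there is a problem labeled by a halfspace on which the bilinear margin 2.3 satisfies $EM\le CN^{-c}$ for every $W$.*

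*Consequently, if one dissimilarity function is $(1/8,\gamma,B)$-good in hinge loss for all halfspace problems on $[N]^3$, then $B/\gamma\ge cN^c$. For generalized goodness with $L$-bit integer values, the conclusion is $BL/\gamma\ge cN^c$.*

The proof follows a pattern familiar from smoothing inequalities in harmonic analysis, in which the Cauchy–Schwarz inequality leads to a sublevel set estimate (see, e.g., Christ, Durcik, & Roos, 2021). We use three standard facts.

(i) Let $K$ be a bounded kernel on a product of two sets of bounded measure, and let $|f|,|g|\le1$. Two applications of Cauchy–Schwarz give

$$\Big|\iint f(a)g(b)K(a,b)\Big|^4\le C\,\Box(K),$$

where

$$\Box(K)=\int K(a_1,b_1)\overline{K(a_2,b_1)}\,\overline{K(a_1,b_2)}K(a_2,b_2)\ge0 .$$

(ii) Let $\Pi\ne0$ be a real polynomial of degree at most 3 on $Q=[0,1]^2$. The subset of $Q$ where $|\Pi|\le\tau\max_Q|\Pi|$ has area at most $C\tau^{1/3}$ (Brudnyi & Ganzburg, 1973).

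(iii) Restricting the Fourier transform to an interval is a bounded operator on $L^4(\mathbb R)$, uniformly in the interval. This is the theorem of M. Riesz.

**Proof.** The consequences follow from the first statement by theorem 3 and inequalities 2.4. We prove the first statement, and may assume that $N$ is large.

*Step 1: The problems.* Write a point as $x=(u,v)$ with $u\in Q$ and $v\in\mathbb R$. Draw an affine function $\ell(u)$ whose three coefficients are independent and uniform on $[0,1]$. Put $\delta=16/N$. An example has uniform $y$, uniform $u$, and $v=\ell(u)+y\delta$.

Map the point to the grid by rounding up each coordinate of $(N/5)(u,v+1)$. In the original units this changes $v-\ell(u)$ by at most $15/N$, so the labels are still given by a halfspace. We regard $s$ as a function of the unrounded points.

For every $W$, the average margin is at most

$$D(\ell)=E_{a,b}\big|E_{x,y}[y\,s(x,a)s(x,b)]\big| .$$

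It suffices to show that $E_\ell D(\ell)\le C\delta^c$. By the triangle inequality, we may fix the seeds of $x$, $a$, and $b$.

The landmarks are $a=(p,r+\delta)$ and $b=(q,t-\delta)$, where $p,q$ are uniform on $Q$, $r=\ell(p)$, and $t=\ell(q)$. Write $F(x;p,r)=s(x,a)$ and $G(x;q,t)=s(x,b)$. Extend these functions by zero outside $v\in(-1,4]$ and $r,t\in[0,3]$.

Let $A(u)=A_{pq}(u)$ be the signed distance from $u$ to the line $pq$. Let $\lambda(u)$ be the affine function that is 1 at $p$, is 0 at $q$, and is constant in the direction perpendicular to that line. Every affine function has a unique expression

$$\ell=r\lambda+t(1-\lambda)+\theta A .$$

Given $p$ and $q$, the density of $(r,t,\theta)$ is at most $1/|p-q|$.

Fix a small $\eta>0$, and write $\lesssim$ for an inequality up to a factor $C\eta^{-C}$. For $|p-q|\ge\eta$, let $Q_\eta=\{u\in Q:|A(u)|\ge\eta\}$ and define

$$U_\pm(r,t,\theta)=\int_{Q_\eta}F(u,\ell(u)\pm\delta;p,r)\,G(u,\ell(u)\pm\delta;q,t)\,du .$$

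For $|p-q|<\eta$, set $U_\pm=0$. These functions are bounded by 1 and supported where $r,t\in[0,3]$ and $|\theta|\lesssim1$. The discarded configurations have probability $O(\eta)$, so

$$E_\ell D(\ell)\le C\eta+\big(\eta^{-1}E_{p,q}\|U_+-U_-\|_2^2\big)^{1/2}. \tag{4.1}$$

Put $e(z)=e^{2\pi iz}$ and take the Fourier transform in $\theta$. Substituting $v=\ell(u)\pm\delta$ gives

$$\hat U_\pm(r,t,\xi)=\int_{Q_\eta}\!\int F(x;p,r)G(x;q,t)\,e\Big(-\xi\,\frac{v\mp\delta-r\lambda-t(1-\lambda)}A\Big)\frac{dv\,du}{|A|}. \tag{4.2}$$

Thus $|\hat U_\pm|\lesssim1$ and $|\hat U_+-\hat U_-|\lesssim\delta|\xi|$. For $\Lambda\ge1$, the frequencies $|\xi|\le\Lambda$ therefore contribute $\lesssim\delta^2\Lambda^3$ to $\|U_+-U_-\|_2^2$.

We treat the high frequencies of $U_+$ and $U_-$ separately. Let $U$ be either one, and put

$$m(\xi)=\iint|\hat U(r,t,\xi)|^2dr\,dt,\qquad m^*=\sup_{|\xi|>\Lambda}m(\xi),\qquad H=\int_{|\xi|>\Lambda}m(\xi)\,d\xi .$$

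These quantities depend on $p$ and $q$.

*Step 2: No single high frequency is large.* We show that

$$E_{p,q}\,m^*\lesssim\Lambda^{-1/32}. \tag{4.3}$$

Since $m$ is continuous, $m^*$ is an increasing limit of maxima over finite sets of rationals. It therefore suffices to bound $E\,m(\xi_{pq})$ for an arbitrary measurable choice with $|\xi_{pq}|>\Lambda$.

We have $m(\xi)\lesssim\iint|\hat U(r,t,\xi)|\,dr\,dt$. Write the absolute value as multiplication by a unimodular factor, and insert equation 4.2. This gives

$$E\,m(\xi_{pq})\lesssim\Big|\int F(x;p,r)G(x;q,t)\,K(u,p,r,q,t)\,e\big(-v\xi_{pq}/A_{pq}(u)\big)\Big| .$$

The integral is over all the variables, each in a bounded set. The factor $K$ satisfies $|K|\le1/\eta$ and does not depend on $v$.

For each $x$, apply fact (i) in the variables $(p,r)$ and $(q,t)$. Apply Hölder's inequality in $x$, and integrate over $v\in(-1,4]$ first. We obtain

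$$\big(E\,m(\xi_{pq})\big)^4\lesssim E\min\{1,1/|R(u)|\},\qquad R(u)=\sum_{i,j=1}^2\frac{(-1)^{i+j}\xi_{p_iq_j}}{A_{p_iq_j}(u)},$$

where $p_1,p_2,q_1,q_2,u$ are independent and uniform on $Q$.

The function $\Pi=R\prod_{i,j}A_{p_iq_j}$ is a polynomial in $u$ of degree at most 3, and $|\Pi|\le4|R|$ on $Q$. At the midpoint $u_0$ of $p_1q_1$ only one of its four terms survives, so

$$|\Pi(u_0)|\ge\Lambda\,|A_{p_1q_2}(u_0)A_{p_2q_1}(u_0)A_{p_2q_2}(u_0)| .$$

Each of these three lines is determined without one of $p_1,q_1$. As that point varies, $u_0$ is uniform on a square of side $1/2$. Hence all three distances are at least $\Lambda^{-1/8}$, except with probability $C\Lambda^{-1/8}$.

When they are, $\max_Q|\Pi|\ge\Lambda^{5/8}$. Fact (ii) with $\tau=\Lambda^{-3/8}$ then gives $|R|\ge\Lambda^{1/4}/4$ outside a set of area $C\Lambda^{-1/8}$. So $E\min\{1,1/|R|\}\le C\Lambda^{-1/8}$, which proves inequality 4.3.

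*Step 3: The energy cannot be spread over many frequencies.* We show that for fixed $p,q$ with $|p-q|\ge\eta$,

$$H\lesssim(m^*)^{1/12}. \tag{4.4}$$

Let $V$ be the part of $U$ with frequencies $|\xi|>\Lambda$. It is real and bounded, and $H=\int UV\le\|U\|_2^2\lesssim1$. The substitution used in equation 4.2 gives

$$H=\int F(x;p,r)G(x;q,t)\,V(r,t,z_0-rz_1-tz_2)\,dr\,dt\,\frac{dx}{|A|},$$

where

$$(z_0,z_1,z_2)=\frac{(v\mp\delta,\ \lambda,\ 1-\lambda)}A .$$

The map $x\mapsto z$ is injective, and $dx/|A|=|p-q|\,|A|^3dz\le C\,dz$. Its image lies in a ball about the origin of radius $\rho$, with $1\le\rho\lesssim1$.

Put $g(z)=\exp(-\pi z^2/\rho^2)$. Apply fact (i) in $r,t$ and Hölder's inequality in $z$. Since $\Box$ is nonnegative, we may extend the integral to $\mathbb R^3$ with the weight $g(z_1)g(z_2)$. Thus $H^4\lesssim\int_{[0,3]^4}J\,dr_1dr_2dt_1dt_2$, where

$$J=\int_{\mathbb R^3}g(z_1)g(z_2)\prod_{i,j=1}^2V(r_i,t_j,z_0-r_iz_1-t_jz_2)\,dz .$$

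By fact (iii), $\|V(r,t,\cdot)\|_4\lesssim1$ uniformly in $r,t$. Hölder's inequality in $z_0$ then gives $|J|\lesssim1$. For $\kappa>0$, the region where $|r_1-r_2|<\kappa$ or $|t_1-t_2|<\kappa$ therefore contributes $\lesssim\kappa$.

Elsewhere we use Fourier inversion. With $\hat V_{ij}=\hat V(r_i,t_j,\cdot)$,

$$\begin{aligned}J=\int&\hat V_{11}(\xi)\,\overline{\hat V_{12}(\xi+\zeta)}\,\overline{\hat V_{21}(\xi+\zeta')}\,\hat V_{22}(\xi+\zeta+\zeta')\\&\times\hat g((r_2-r_1)\zeta)\,\hat g((t_2-t_1)\zeta')\,d\xi\,d\zeta\,d\zeta' .\end{aligned}$$

To justify this, multiply $\hat V$ by a wide Gaussian and pass to the limit, using that each $V_{ij}$ and $\hat V_{ij}$ lies in $L^4$.

The two factors $\hat g$ are at most $\hat g(\kappa\zeta)$ and $\hat g(\kappa\zeta')$, each of which has integral $1/\kappa$. Take absolute values and integrate over $r_1,r_2,t_1,t_2$. Apply Cauchy–Schwarz, pairing $\hat V_{11}\hat V_{22}$ against $\hat V_{12}\hat V_{21}$. This bounds the integral of the four factors $\hat V$ by the product of the values of $m^{1/2}$ at the four frequencies, and by zero unless all four exceed $\Lambda$ in size. Hölder's inequality bounds the integral of this product over $\xi$ by

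$$\int_{|\xi|>\Lambda}m^2\le Hm^*\lesssim m^* .$$

Hence $H^4\lesssim\kappa+m^*/\kappa^2$. Taking $\kappa=(m^*)^{1/3}$ proves inequality 4.4, the case $m^*=0$ being trivial.

*Step 4: Choice of parameters.* Inequalities 4.3 and 4.4, with Jensen's inequality, give $E_{p,q}H\lesssim\Lambda^{-1/384}$. Taking $\Lambda=\delta^{-1/2}$, we find

$$E_{p,q}\|U_+-U_-\|_2^2\lesssim\delta^2\Lambda^3+\Lambda^{-1/384}\lesssim\delta^{1/768}.$$

By inequality 4.1, $E_\ell D(\ell)\le C\eta+C\eta^{-C}\delta^{1/1536}$. Choosing $\eta$ to be a small fixed power of $\delta$ completes the proof. ∎

## 5 Discussion of the Results

The lower bounds concern margins. Discs and halfspaces are easy to learn from their coordinates. Theorems 5 and 6 say that certain voting schemes cannot have a large margin on them, however the pairwise function is designed.

These two theorems bound the average margin. They therefore cover goodness in hinge loss, and theorem 5 also covers margin violations when $\epsilon\le\gamma/4$. We have not proved them for a fixed fraction $\epsilon$ of unpenalized violations with $\gamma$ much smaller than $\epsilon$. Theorem 2 does give the exponential gap in that regime, for a designed family of problems. We have not tried to optimize any of the exponents.

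The constructions in theorems 1, 3, and 4 use seeds and are not symmetric. A learner can generate the seeds itself, and all our lower bounds grant the competing function the same freedom. We do not know whether theorem 4 holds for a function that reads no seeds. We also do not know whether the bound on the number of bits can be removed from the statement on generalized goodness in theorem 6.

## 6 Conclusion

The goodness condition of Wang et al. was proposed as a parallel to that of Balcan and Blum. Once the pairwise function may be chosen for a family of problems and may read random seeds, it contains the earlier condition and can be exponentially stronger. Up to polynomial factors, its advantage is the ability to multiply two similarities. In hinge loss, this is enough to pass from averages, which fail on discs, to comparisons, which succeed on every disc under every distribution on the grid. It is not enough for halfspaces in three dimensions.
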